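# Query-Aware Locality-Sensitive Hashing with Nonlinear Keys: When Is Random Projection Optimal?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Query-aware Locality-Sensitive Hashing (LSH) stores a real key for each object and lets a query collide with the objects whose keys lie near its own. The QALSH scheme uses a Gaussian random projection as the key, although neither its index nor its search algorithm needs linearity. We ask how much an arbitrary random key can gain, if its guarantee has to hold in Euclidean spaces of every dimension.

Let $c\ge2$ be the approximation ratio and $\delta\le 1/4$ the probability of missing a near object. For one search radius, we show that the least collision probability of a far object is
$$\Theta\big(\min\{1,\sqrt{\ln(1/\delta)}/c\}\big)\cdot e^{-\Theta(c^2\delta^2)}.$$
If one key must serve the radii $1,c,c^2,\dots$, as in virtual rehashing, a term $\Theta(1/c)$ is added. The projection is therefore optimal up to a constant factor when $\delta\le1/c$, but not in general. As $c\to\infty$, the least sum of the two error probabilities is $\Theta(\sqrt{\ln\ln c}/c)$. Both the projection and the best query-oblivious family reach only $\Theta(\sqrt{\ln c}/c)$.

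As $c\to1$, the answer depends on virtual rehashing. With it, no key improves the projection's gap between near and far collision probabilities by more than a factor $1+o(1)$. Without it, a simple key gains 12%. All results concern the collision probabilities of one hash function, not running time.

## 1. INTRODUCTION

The $c$-Approximate Nearest Neighbor ($c$-ANN) problem asks for an object whose distance to a query is within a factor $c$ of the smallest. In high dimension, LSH [12, 7] is the standard way to obtain guarantees for it. An LSH function makes near objects collide with probability at least $p_1$, and far objects with probability at most $p_2$.

Classical LSH functions are *query-oblivious*: they fix a partition of the space in advance. Huang, Feng, Zhang, Fang and Ng [11] proposed to sort the objects by the key $\vec a\cdot o$, with $\vec a$ Gaussian, and to center the bucket at the key of the query. Their scheme, QALSH, enlarges the search radius by widening this bucket, a step called *virtual rehashing*. They measure a family by its gap $p_1-p_2$, which determines their number of hash tables. They compare this gap with that of E2LSH [7], and they find the bucket width that maximizes it.

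This optimizes the width for one choice of key. A $B^+$-tree, however, can index any real function of the objects, and the analysis of QALSH uses a key only through $p_1$ and $p_2$. So we ask:

> Among all random functions from Euclidean space to the line, which makes the best query-aware key?

The known LSH lower bounds [17, 20] do not settle this. They define collision as equality of hash values, whereas query-aware collision is not transitive. Indeed, a projection with a wide bucket has an exponent $\ln(1/p_1)/\ln(1/p_2)$ far below the query-oblivious limit $1/c^2$ [23].

We determine the optimal trade-off between $p_1$ and $p_2$ for $c\ge2$ and $p_1\ge3/4$, up to constants in the prefactor and in the exponent (Theorem 1). This is done with and without virtual rehashing, and for keys with any fixed number of coordinates. We also show that, under virtual rehashing, the projection has an asymptotically optimal gap as $c\to1$ (Theorem 2). Table 1 lists the consequences for the gap.

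**Table 1: Best gap for real keys with dimension-free guarantees.** $\Gamma(c)$ is the gap of QALSH, and $\beta=\ln c$.

| Family | $1-\text{gap}$, as $c\to\infty$ | gap, as $c\to1$ |
|---|---|---|
| Best query-oblivious | $\Theta(\sqrt{\ln c}/c)$ | $O(\beta)$ |
| Gaussian projection | $\Theta(\sqrt{\ln c}/c)$ | $\Gamma(c)\sim0.484\,\beta$ |
| Best key, radii $1,c,c^2,\dots$ | $\Theta(\sqrt{\ln\ln c}/c)$ | $\Gamma(c)\,(1+O(\beta\ln\frac1\beta))$ |
| Best key, one radius | $\Theta(\sqrt{\ln\ln c}/c)$ | $O(\beta)$, and at least $1.12\,\Gamma(c)$ |

Thus query-aware buckets beat all query-oblivious ones by an unbounded factor in total error, but with real keys this advantage requires nonlinearity. The optimal order is attained by adding to the projection a random label of the object's cell in a coarse partition.

The lower bounds rest on two tools. The first rounds an arbitrary key into buckets while separating near pairs as rarely as if the key were Gaussian. The second shows that the collision probability of any real key, averaged over Gaussian pairs, is an analytic function of the distance with universal bounds.

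Section 2 fixes the model, and Section 3 constructs the nonlinear families. Section 4 develops the rounding, and Section 5 proves the main theorems. A numerical comparison, related work and conclusions occupy Sections 6 to 8.

## 2. PRELIMINARIES

### 2.1 Problem Setting

A *key family* on $\mathbb R^d$ is a random Borel function $h:\mathbb R^d\to\mathbb R^k$, jointly measurable in the randomness and the point. QALSH has $k=1$, while DB-LSH [23] uses larger $k$ with cubic buckets. We scale keys so that the bucket at radius 1 has width 2. Objects $o$ and $q$ *collide at radius* $R$ if $\|h(o)-h(q)\|_\infty\le R$.

*Definition 1.* A key family is $(R,cR,p_1,p_2)$-*sensitive* if, for all $o,q\in\mathbb R^d$:

- if $\|o-q\|\le R$, they collide at radius $R$ with probability at least $p_1$;
- if $\|o-q\|>cR$, they collide at radius $R$ with probability at most $p_2$.

We consider three models.

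- **Fixed radius (fix):** the family is sensitive for $R=1$.
- **Rehashable (reh):** it is sensitive for every $R\in\{1,c,c^2,\dots\}$, with the same $p_1,p_2$. This is what QALSH requires.
- **Query-oblivious (obl):** $h$ has countable range, collision means $h(o)=h(q)$, and $R=1$. Numbering the buckets by even integers makes this a special case of the first model.

A pair $(p_1,p_2)$ is *attainable* in a model if such a family exists for every $d$. Write $\delta=1-p_1$. Let $P^{\rm fix}(\delta,c)$, $P^{\rm reh}(\delta,c)$ and $P^{\rm obl}(\delta,c)$ be the infima of the attainable $p_2$. Let $\Gamma^{\rm fix}(c)$, $\Gamma^{\rm reh}(c)$ and $\Gamma^{\rm obl}(c)$ be the suprema of the attainable $p_1-p_2$. Throughout,
$$L=\ln(1/\delta),\qquad \kappa=\min\{1,\sqrt L/c\}.$$

### 2.2 The Gaussian Family

Let $G_0$ be a standard normal variable, with distribution function $\Phi$. Recall that $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$. The Gaussian key is
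$$h_t(o)=(\vec a_1\cdot o,\dots,\vec a_k\cdot o)/t,$$
with independent standard Gaussian vectors $\vec a_i$. At radius 1, objects at distance $s$ collide with probability $p(s)=\Pr[|G_0|\le t/s]^k$. By linearity, the family is rehashable.

For $t=\sqrt{2\ln(2k/\delta)}$, a near pair is missed with probability at most $\delta/2$. Bounding the normal density gives, for all $z\in\mathbb R^k$ and $\|o-q\|>cR$,
$$\Pr\big[\|h_t(o)-h_t(q)+z\|_\infty\le R\big]\le\min\{1,t/c\}^k. \tag{1}$$
Conversely, for $\delta\le1/4$, a miss probability of at most $\delta$ forces $t=\Omega(\sqrt L)$. So the best Gaussian key has $p_2=\Theta_k(\kappa^k)$.

For $k=1$, its best gap is
$$\Gamma(c)=\max_{t>0}\Pr[\,t/c<|G_0|\le t\,],$$
attained at $t^2=2c^2\ln c/(c^2-1)$ [11, Lemma 5]. Hence $\Gamma(c)\sim\sqrt{2/(\pi e)}\,\ln c$ as $c\to1$, and $1-\Gamma(c)\sim(2/\sqrt\pi)\sqrt{\ln c}/c$ as $c\to\infty$.

### 2.3 Gaussian Tools

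Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. The operator $T_\rho$ multiplies the degree-$n$ Hermite component of a function by $\rho^n$. For standard Gaussian vectors $X,Y$ with coordinatewise correlation $\rho$, we have $E[f(X)g(Y)]=\langle f,T_\rho g\rangle$. If $\rho=\cos\theta$, we call $(X,Y)$ a *$\theta$-pair*. We use three standard facts.

- **(G1)** $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ for $0\le\rho\le1$ (hypercontractivity [19]).
- **(G2)** If $0<\mu(A)<1$, then $v\mapsto\Phi^{-1}(\mu(A-v))$ is 1-Lipschitz. This follows from the Neyman–Pearson lemma; see also [5].
- **(G3)** A $\Lambda$-Lipschitz function has variance at most $\Lambda^2$ under $\mu$ (the Poincaré inequality).

## 3. NONLINEAR QUERY-AWARE LSH FAMILIES

### 3.1 A Fixed-Radius Family

We start from a known type of partition, obtained by consistent sampling [6, 14, 10].

LEMMA 1. *For every $d$ and $\lambda>0$ there is a random partition $\Pi_\lambda$ of $\mathbb R^d$ into countably many cells with the following property. Two points at distance $s$ are separated with probability at most $\lambda s$, and share a cell with probability at most $e^{-\lambda^2s^2/8}$.*

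PROOF. Let $\varphi_x$ be the density of $\mathcal N(\lambda x,I)$. Draw a unit-rate Poisson process of points $(y,u,\tau)$ in $\mathbb R^d\times(0,\infty)^2$. Assign $x$ to the point with least $\tau$ among those with $u<\varphi_x(y)$.

Points $x,x'$ share a cell with probability
$$\frac{\int\min(\varphi_x,\varphi_{x'})}{\int\max(\varphi_x,\varphi_{x'})}=\frac{1-v}{1+v},\qquad v=1-2\Phi(-\lambda s/2).$$
This is at least $1-2v\ge1-\lambda s$ and at most $1-v\le e^{-\lambda^2s^2/8}$. □

Let $\Pi$ be any random partition, independent of $h_t$, in which points at distance $s$ share a cell with probability $\xi(s)$. Give its cells independent labels $U(\cdot)$, uniform in $[0,1]^k$. The *composite key* is
$$h(o)=h_t(o)+K\cdot U(\Pi(o)). \tag{2}$$
Its collision probability at radius 1 lies between $\xi(s)p(s)$ and $\xi(s)p(s)+(2/K)^k$. Since $K$ is arbitrary, the last term does not affect the infima and suprema of Section 2.1.

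PROPOSITION 1. *With $t=\sqrt{2\ln(2k/\delta)}$, we have $P^{\rm fix}(\delta,c)\le\min\{1,t/c\}^k\,e^{-c^2\delta^2/32}$.*

PROOF. Take $\Pi=\Pi_{\delta/2}$ in (2). Each of the two components misses a near pair with probability at most $\delta/2$. For a far pair, apply Lemma 1 and (1). □

### 3.2 Comparison of Colliding Probabilities

Even an E2LSH partition improves on the projection.

PROPOSITION 2. *Let $k=1$. Then $\Gamma^{\rm fix}(c)>\Gamma(c)$ for every $c>1$. Moreover, $\Gamma^{\rm fix}(c)\ge1.12\,\Gamma(c)$ for all $c$ close enough to 1.*

PROOF. In (2), use the E2LSH partition of width $w$, for which $\xi(s)=E(1-s|G_0|/w)_+$ [7]. Both $\xi$ and $p$ are decreasing, so $\Gamma^{\rm fix}(c)\ge\xi(1)p(1)-\xi(c)p(c)$.

Choose $t$ to attain $\Gamma(c)$, and let $w\to\infty$. The right side is
$$\Gamma(c)+\sqrt{2/\pi}\,\big(c\,p(c)-p(1)\big)/w+o(1/w).$$
The function $t\mapsto\Pr[|G_0|\le t]$ is strictly concave and vanishes at 0, so $c\,p(c)>p(1)$. This proves the first claim.

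For the second, take $w=3$ and $t=1.2$. To four decimals,
$$\xi(1)=0.7343,\quad -\xi'(1)=0.2630,\quad p(1)=0.7699,\quad -p'(1)=0.4660.$$
Thus $-(\xi p)'(1)>0.544$, whereas $1.12\sqrt{2/(\pi e)}<0.543$. □

### 3.3 Virtual Rehashing

Huge labels would destroy sensitivity at larger radii. We therefore use one partition per radius. Its labels are large compared with that radius, but fit inside the bucket of the next one.

PROPOSITION 3. *For $c\ge2$ and $t=\sqrt{2\ln(2k/\delta)}$,*
$$P^{\rm reh}(\delta,c)\le(8/c)^k+\min\{1,2t/c\}^k\,e^{-c^2\delta^2/128}.$$

PROOF. For $j\ge0$, let $\Pi^j$ be the partition of Lemma 1 with $\lambda=\delta/(4c^j)$, and let $U_j$ label its cells uniformly in $[0,1]^k$. All choices are independent. Define
$$h(o)=\frac{h_t(o)}2+\sum_{j\ge0}\frac{c^{j+1}}4\Big(U_j(\Pi^j(o))-U_j(\Pi^j(0))\Big).$$
By the Borel–Cantelli lemma, for each $o$ almost surely only finitely many terms are nonzero. Otherwise set $h(o)=0$. Fix $R=c^i$.

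*Near pairs.* Let $\|o-q\|\le R$. The terms with $j<i$ change each coordinate of $h(o)-h(q)$ by at most $\sum_{j<i}c^{j+1}/4\le R/2$. The probability that some $\Pi^j$ with $j\ge i$ separates the pair is at most $\sum_{j\ge i}\delta c^{i-j}/4\le\delta/2$. The linear term exceeds $R/2$ with probability at most $\delta/2$. So the pair collides with probability at least $1-\delta$.

*Far pairs.* Let $\|o-q\|>cR$. If $\Pi^i$ separates the pair, condition on everything except $U_i(\Pi^i(o))$. The key difference is then uniform in a cube of side $cR/4$, so a collision has probability at most $(8/c)^k$.

The pair shares a cell of $\Pi^i$ with probability at most $e^{-c^2\delta^2/128}$. In that case condition on everything except $h_t$, and apply (1) with $2t$ in place of $t$. □

## 4. FROM KEYS TO BUCKETS

### 4.1 A Bound for Partitions

The next lemma combines the hypercontractive approach to LSH lower bounds [17, 2] with the rotation argument of Kindler and O'Donnell [13].

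LEMMA 2. *Let $J$ be a Borel function on $\mathbb R^d$ with countable range, and let $0<\theta\le\pi/2$. Suppose $\Pr[J(X)\ne J(Y)]\le\varepsilon\le3/4$ for a $\theta$-pair. Then independent standard Gaussians $X,X'$ satisfy*
$$\Pr[J(X)=J(X')]\ge e^{-9-40\varepsilon^2/\theta^2}.$$

PROOF. Let $N\ge1$ be the largest integer with $N\theta\le\pi/2$ and $N\varepsilon\le3/4$. Put $X_i=X\cos i\theta+X'\sin i\theta$. Consecutive vectors form $\theta$-pairs, so $\Pr[J(X_0)=J(X_N)]\ge1/4$.

Let $q_j$ be the measures of the cells. Put $\rho=\cos N\theta$ and $a=(1-\rho)/(1+\rho)=\tan^2(N\theta/2)\le1$. By (G1) and Jensen's inequality,
$$\tfrac14\le\sum_jq_j^{2/(1+\rho)}=\sum_jq_j\,q_j^a\le\Big(\sum_jq_j^2\Big)^a.$$
By maximality, $N\theta>\pi/4$ or $N\varepsilon>3/8$. Therefore
$$\frac1a\le\frac4{(N\theta)^2}\le\max\Big\{\frac{64}{\pi^2},\frac{256\,\varepsilon^2}{9\,\theta^2}\Big\},$$
and the claim follows from $\sum_jq_j^2\ge4^{-1/a}$. □

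### 4.2 Rounding an Arbitrary Key

A randomly shifted grid of width $D$ separates two colliding real keys with probability at most $1/D$. For a projection with miss probability $\delta$, this improves to $O(1/(D\sqrt L))$, because near keys typically differ by only $O(1/\sqrt L)$.

A general key need not behave so well, since it may carry bounded noise. We recover the factor $\sqrt L$ by ignoring the key itself near a grid line and consulting a smoothed version.

LEMMA 3. *There is an absolute constant $C_0$ with the following property. Let $f:\mathbb R^d\to\mathbb R^k$ be Borel, $0<\theta<\pi/2$ and $0<\delta<1$. Suppose $\Pr[\|f(X)-f(Y)\|_\infty>1]\le\delta$ for a $\theta$-pair. Then for every $D\ge2$ there is a Borel map $J:\mathbb R^d\to\mathbb Z^k$ such that:*

1. *$J(x)=J(x')$ implies $\|f(x)-f(x')\|_\infty\le2D$;*
2. *$\Pr[J(X)\ne J(Y)]\le\delta+C_0k/(D\sqrt L)$.*

PROOF. Fix a coordinate $f_i$, and let $\mathcal E$ be the event $|f_i(X)-f_i(Y)|\le1$. We construct a random $J_i$ that always satisfies property 1 for $f_i$, and for which
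$$\Pr[\mathcal E\text{ and }J_i(X)\ne J_i(Y)]\le C_0/(D\sqrt L). \tag{3}$$
A union bound over $i$, followed by fixing the randomness, then proves the lemma.

Let $S$ be uniform in $[0,D)$. If $\delta>1/16$, then $J_i=\lfloor(f_i-S)/D\rfloor$ suffices. So assume $\delta\le1/16$, and define $\ell>0$ by $\Phi(-\ell)=\sqrt\delta$. Then $\ell=\Omega(\sqrt L)$.

*Smoothing.* Let $G$ be a standard Gaussian vector. For $u\in\mathbb R$, put
$$z_u(x)=\Phi^{-1}\big(\Pr[f_i(x\cos\theta+G\sin\theta)>u]\big).$$
Let $A_u(x)$ be $\frac12+z_u(x)/(2\ell)$, truncated to $[0,1]$. By (G2), $A_u$ is $\cot\theta/(2\ell)$-Lipschitz. This includes the case $z_u\equiv\pm\infty$, where $A_u$ is constant.

Call $x$ *good* if
$$\Pr\big[|f_i(x\cos\theta+G\sin\theta)-f_i(x)|>1\big]\le\sqrt\delta.$$
By Markov's inequality, the other points have measure at most $\sqrt\delta$. For good $x$, we have $A_u(x)=1$ if $f_i(x)>u+1$, and $A_u(x)=0$ if $f_i(x)\le u-1$.

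*The partition.* Let $U$ be uniform in $(0,1)$ and independent of $S$. Define
$$B_u(x)=\begin{cases}1&\text{if }f_i(x)>u+1,\\ 0&\text{if }f_i(x)\le u-1,\\ \mathbf 1[A_u(x)>U]&\text{otherwise.}\end{cases}$$
For good $x$, we have $B_u(x)=\mathbf 1[A_u(x)>U]$ for *every* $u$.

Put $u_j=S+jD$ and $J_i(x)=\max\{j:B_{u_j}(x)=1\}$. If $J_i(x)=j$, then $u_j-1<f_i(x)\le u_{j+1}+1$. Since $D+2\le2D$, property 1 holds.

*Separation probability.* If $J_i(X)\ne J_i(Y)$, then $B_{u_j}(X)\ne B_{u_j}(Y)$ for some $j$. Averaging over $S$ bounds the left side of (3) by
$$\frac1D\,E\Big[\mathbf 1_{\mathcal E}\int_{\mathbb R}\mathbf 1[B_u(X)\ne B_u(Y)]\,du\Big]. \tag{4}$$
On $\mathcal E$, the integrand vanishes unless $|u-f_i(X)|\le2$. In particular, the integral is at most 4.

This range of $u$ depends on $X$, so we next replace it by one that depends only on a common center. With $\rho=\cos\theta$, write
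$$X=\sqrt\rho\,Z+\sqrt{1-\rho}\,G_1,\qquad Y=\sqrt\rho\,Z+\sqrt{1-\rho}\,G_2,$$
where $Z,G_1,G_2$ are independent standard Gaussians. Let $m(Z)$ be the smallest median of $f_i(X)$ given $Z$. Given $Z$, the value $f_i(Y)$ is independent of $f_i(X)$, and lies on each closed side of $m(Z)$ with probability at least $1/2$. Hence $\Pr[|f_i(X)-m(Z)|>1]\le2\delta$.

Discard this event, and the events that $X$ or $Y$ is not good. Together they contribute at most $4(2\delta+2\sqrt\delta)\le16\sqrt\delta$ to the expectation in (4). After averaging over $U$, the remainder is at most
$$E\int_{m(Z)-3}^{m(Z)+3}|A_u(X)-A_u(Y)|\,du.$$
Given $Z$ and $u$, the variables $A_u(X)$ and $A_u(Y)$ are independent and identically distributed. By (G3), their mean absolute difference is at most
$$\sqrt{2(1-\rho)}\;\frac{\cot\theta}{2\ell}=\frac{\cos\theta}{2\ell\cos(\theta/2)}\le\frac1{2\ell}.$$
So (4) is at most $(16\sqrt\delta+3/\ell)/D$, which proves (3). □

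We also need a standard comparison between bucket widths.

LEMMA 4. *If $W,W'$ are independent and identically distributed in $\mathbb R^k$, and $r\ge1$, then*
$$\Pr[\|W-W'\|_\infty\le r]\le(2r+3)^k\,\Pr[\|W-W'\|_\infty\le1].$$

PROOF. Let $q_j$, for $j\in\mathbb Z^k$, be the probabilities of the unit grid cubes. The left side is at most $\sum_{\|v\|_\infty\le\lceil r\rceil}\sum_jq_jq_{j+v}$. By Cauchy–Schwarz, each inner sum is at most $\sum_jq_j^2\le\Pr[\|W-W'\|_\infty\le1]$. □

## 5. THEORETICAL ANALYSIS

### 5.1 The Optimal Trade-off

THEOREM 1. *For each $k$ there is a constant $C$ such that, for all $c\ge2$ and $0<\delta\le1/4$,*
$$C^{-1}\kappa^ke^{-1600c^2\delta^2}\le P^{\rm fix}(\delta,c)\le C\kappa^ke^{-c^2\delta^2/128},$$
$$C^{-1}\big(c^{-k}+\kappa^ke^{-1600c^2\delta^2}\big)\le P^{\rm reh}(\delta,c)\le C\big(c^{-k}+\kappa^ke^{-c^2\delta^2/128}\big).$$

PROOF. The upper bounds are Propositions 1 and 3.

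Let $(1-\delta,p_2)$ be attainable at a fixed radius. Put $\theta=1/(2c)$, and map a vector $X$ to the object $cX/\sqrt d$. As $d\to\infty$, the distance of a $\theta$-pair tends in probability to $2c\sin(\theta/2)\le1/2$. The distance of an independent pair tends to $\sqrt2\,c$.

Fix $\eta>0$, take $d$ large, and put $f(X)=h(cX/\sqrt d)$. On average over $h$, a $\theta$-pair is missed with probability at most $1.1\delta$, and an independent pair collides with probability at most $p_2+\eta$. By Markov's inequality, some fixed $h$ satisfies both
$$\Pr[\|f(X)-f(Y)\|_\infty>1]\le2.2\delta,\qquad\Pr[\|f(X)-f(X')\|_\infty\le1]\le3(p_2+\eta). \tag{5}$$

Note that $2.2\delta\le0.55$ and $\ln(1/(2.2\delta))\ge L/3$. Apply Lemma 3 with $2.2\delta$ in place of $\delta$, and with $D=\max\{2,9C_0\}\,k/\kappa$. Since $\kappa/\sqrt L\le1/c$, the resulting $J$ separates a $\theta$-pair with probability at most
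$$\varepsilon=2.2\delta+\frac1{5c}\le\frac34.$$
Here $40\varepsilon^2/\theta^2\le1600c^2\delta^2+13$. Lemma 2, property 1 of $J$, Lemma 4 and (5) now give
$$e^{-22-1600c^2\delta^2}\le\Pr[J(X)=J(X')]\le3(4D+3)^k(p_2+\eta).$$
Letting $\eta\to0$ proves the bound for $P^{\rm fix}$. It applies to $P^{\rm reh}$ as well.

It remains to show that $P^{\rm reh}=\Omega_k(c^{-k})$. With probability $1-o(1)$, the objects of an independent pair are at distance between $c$ and $2c$. Both are then within distance $c$ of their midpoint. By sensitivity at $R=c$, their keys differ by at most $2c$ with probability at least $1-2\delta-o(1)$. Apply Lemma 4 for each $h$ and average, to obtain $(4c+3)^kp_2\ge1/2$. □

The same argument, with Lemma 2 applied directly, and Lemma 1 with $\lambda=\delta$ give
$$e^{-9-1600c^2\delta^2}/3\le P^{\rm obl}(\delta,c)\le e^{-c^2\delta^2/8} \tag{6}$$
for the same range of parameters.

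Since the projection has $p_2=\Theta_k(\kappa^k)$, Theorem 1 locates a threshold at $\delta\approx1/c$. For $\delta\le1/c$, the projection is optimal within a factor depending only on $k$, even at a single radius. If $c\delta\to\infty$, it loses an unbounded factor at a single radius. If also $\delta\to0$, the same is true under virtual rehashing.

### 5.2 Large Approximation Ratios

COROLLARY 1. *Let $c\to\infty$.*

1. *For $k=1$, both $1-\Gamma^{\rm fix}(c)$ and $1-\Gamma^{\rm reh}(c)$ are $\Theta(\sqrt{\ln\ln c}/c)$, whereas $1-\Gamma^{\rm obl}(c)=\Theta(\sqrt{\ln c}/c)$.*
2. *For fixed $k\ge2$, both $1-\Gamma^{\rm fix}(c)$ and $1-\Gamma^{\rm reh}(c)$ are $\Theta_k((\sqrt{\ln c}/c)^k)$, and the Gaussian key attains this order.*

PROOF. We minimize $\delta+p_2$. A pair that is attainable for some $\delta$ remains attainable for any larger $\delta$.

Let $k=1$. Proposition 3 with $\delta=8\sqrt{\ln\ln c}/c$ gives $p_2=O(1/c)$. For the converse, put $\delta_0=\sqrt{\ln\ln c}/(80c)$. If $\delta\le\delta_0$, then Theorem 1 at $\delta_0$ gives
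$$p_2=\Omega\Big(\frac{\sqrt{\ln c}}c\,(\ln c)^{-1/4}\Big),$$
which exceeds $\delta_0$ for large $c$. So $\delta+p_2\ge\delta_0$ in all cases.

For query-oblivious families, use (6) in the same way. Take $\delta=\sqrt{8\ln c}/c$ for the upper bound and $\delta_0=\sqrt{\ln c}/(80c)$ for the lower bound.

For $k\ge2$, the Gaussian key with $\delta=c^{-k}$ has the stated error. Conversely, either $\delta>1/c$, which already exceeds that order, or Theorem 1 at $1/c$ gives $p_2=\Omega_k((\sqrt{\ln c}/c)^k)$. □

The iterated logarithm is thus specific to one-dimensional keys, the kind that a $B^+$-tree indexes.

### 5.3 Approximation Ratios Close to 1

Working with $c<2$ is a main motivation for QALSH. As $c\to1$ the gap vanishes, and bounds up to constants do not identify the best key. Here we obtain the sharp leading term.

THEOREM 2. *Let $k=1$ and $\beta=\ln c$. There is an absolute constant $C$ such that, for $1<c\le1.04$,*
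$$\Gamma(c)\le\Gamma^{\rm reh}(c)\le\Gamma(c)+C\beta^2\ln(1/\beta).$$
*Also, $\Gamma^{\rm fix}(c)\le55\beta$ for every $c>1$.*

We test a family on pairs at many distances. Fix a large $V$. For $s^2\le V$, let $X,Y$ be standard Gaussians with correlation $1-s^2/V$. Put $x=\sqrt{V/(2d)}\,X$ and $y=\sqrt{V/(2d)}\,Y$. Then $\|x-y\|/s$ has the law of $\chi_d/\sqrt d$, which tends to 1. Define
$$F(r,s)=\Pr[|h(x)-h(y)|\le r],$$
where the probability is over both $h$ and the pair. The following lemmas are proved in the Appendix.

LEMMA 5. *For every family, every $r>0$ and every $s>0$ with $s^2\le V/2$, the function $\tau\mapsto F(r,se^\tau)$ extends analytically to the complex disc $|\tau|<1/5$, where its modulus is at most 11. In particular, $|\partial F/\partial\ln s|\le55$.*

LEMMA 6. *Let $V=e^{3N}$ and $M(\tau)=\frac1N\int_0^NF(e^a,e^{a+\tau})\,da$. For fixed $\tau_1<\tau_2$,*
$$M(\tau_1)-M(\tau_2)\le\Gamma(e^{\tau_2-\tau_1})+o(1)$$
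*as $N\to\infty$, uniformly over all families and all $d$.*

Lemma 6 says that no key beats the projection on average over a continuum of radii. Virtual rehashing constrains only the radii $c^j$, and Corollary 1 shows that a key can exploit the difference. For small $\beta$, Lemma 5 limits what this can gain.

PROOF OF THEOREM 2. Fix $0<\eta<0.01$. For a fixed-radius family, as $d\to\infty$,
$$p_1-p_2\le F(1,e^{-\eta})-F(1,e^{\beta+\eta})+o(1)\le55(\beta+2\eta)+o(1).$$
Letting $\eta\to0$ proves the last claim. The bound $\Gamma(c)\le\Gamma^{\rm reh}(c)$ holds because the projection is rehashable.

Now take a rehashable family. Let $j_0\ge1/\beta$ be a large integer, and put $N=j_0\beta$ and $V=e^{3N}$. Define
$$\Psi(\tau)=\frac1{j_0}\sum_{j=0}^{j_0-1}F(c^j,c^je^\tau),\qquad\Delta=M-\Psi.$$
Sensitivity at each radius $c^j$ gives, as $d\to\infty$,
$$p_1-p_2\le\Psi(-\eta)-\Psi(\beta+\eta)+o(1). \tag{7}$$

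*The function $\Delta$ is small.* Let $|\tau|\le0.1$ be real, and let $j\beta\le a\le(j+1)\beta$. Since $F$ is nondecreasing in $r$, Lemma 5 gives
$$F(c^j,c^je^\tau)-55\beta\le F(e^a,e^{a+\tau})\le F(c^{j+1},c^{j+1}e^\tau)+55\beta.$$
Averaging over $a\in[0,N]$ yields $|\Delta(\tau)|\le55\beta+1/j_0\le56\beta$.

*Its derivative is small.* By Lemma 5, $\Delta$ is analytic and bounded by 22 on $|\tau|<1/5$. Its $i$-th Taylor coefficient is therefore at most $22\cdot5^i$ in modulus. Let $Q$ be its Taylor polynomial of degree $n=\lceil\log_2(1/\beta)\rceil$. Then $|\Delta-Q|\le22\beta$ on $[-0.1,0.1]$, and $|\Delta'-Q'|=O(\beta)$ on $[-0.05,0.05]$.

In particular, $|Q|\le78\beta$ on $[-0.1,0.1]$. Bernstein's inequality for polynomials gives $|Q'(\tau)|\le78\beta n/\sqrt{0.01-\tau^2}$. Hence
$$|\Delta'(\tau)|\le C\beta\ln(1/\beta)\qquad\text{for }|\tau|\le0.05.$$

Finally, substitute $\Psi=M-\Delta$ in (7), and note that $\beta+\eta\le0.05$. Lemma 6 gives
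$$p_1-p_2\le\Gamma(ce^{2\eta})+C(\beta+2\eta)\beta\ln(1/\beta)+o(1).$$
Let $j_0,d\to\infty$, and then $\eta\to0$. □

## 6. NUMERICAL COMPARISON

With its default parameters, QALSH uses
$$m=\Big\lceil\big(1+\sqrt{\ln(n/50)}\big)^2\big/\big(2(p_1-p_2)^2\big)\Big\rceil$$
hash tables for $n$ objects [11, Equation 8]. Table 2 evaluates this formula at $c=2$. The composite key is that of Proposition 2, with $w=3$, $t=1.6$ and $K\to\infty$. The entries are computed from the formulas; we ran no experiments.

**Table 2: Colliding probabilities and number of tables at one radius, for $c=2$.**

| Key | $p_1$ | $p_2$ | gap | $m$ for $n=60{,}000$ | $m$ for $n=10^6$ |
|---|---|---|---|---|---|
| Projection | 0.8260 | 0.5034 | 0.3227 | 65 | 83 |
| Composite | 0.6538 | 0.2923 | 0.3615 | 52 | 66 |

The composite key saves about a fifth of the tables, but it serves only one radius. By Theorem 2, as $c\to1$, a rehashable key can save only an $O(\beta\ln(1/\beta))$ fraction of the tables given by this formula, apart from rounding.

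## 7. RELATED WORK

Indyk and Motwani [12] introduced LSH. Datar et al. [7] gave the projection family for Euclidean space, and Andoni and Indyk [1] reached the exponent $1/c^2+o(1)$ with a nonlinear partition. C2LSH [8] combined collision counting with virtual rehashing, and QALSH [11] made the buckets query-aware. Later schemes such as R2LSH [15], VHP [16] and DB-LSH [23] change the search region while keeping Gaussian projections as keys. We know of no earlier lower bound stated for arbitrary query-aware keys.

The closest lower bounds concern collision by equality. They are due to Motwani, Naor and Panigrahy [17], O'Donnell, Wu and Zhou [20], and Andoni and Razenshteyn [2]. Aumüller et al. [4] treat asymmetric hash functions. Lemmas 1 and 2, and hence (6), use known methods and serve here as ingredients.

Combining Lemma 2 with ordinary grid rounding gives only $p_2\ge\Omega_k(c^{-k})\,e^{-O(c^2\delta^2)}$. This misses a factor of up to $L^{k/2}$ in Theorem 1, and that factor decides whether the projection is optimal. Lemma 3 supplies it. Thresholding a smoothed function at a random level, as we do there, also appears in Neeman's work on testing surface area [18].

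Skorski [22] found the optimal distribution among *linear* maps for preserving one distance. Summing single-scale maps over geometric scales, as in Proposition 3, is the method of Assouad [3], used for nonlinear dimension reduction by Gottlieb and Krauthgamer [9]. Lemma 6 is an averaged form of Schoenberg's theorem [21] that radial positive definite functions on Hilbert space are mixtures of Gaussians. Lemma 5 applies hypercontractivity to the usual dyadic decomposition of a comparison.

## 8. CONCLUSIONS

We have compared the Gaussian key of QALSH with all other keys that have dimension-free guarantees. For $c\ge2$, it is optimal up to a constant factor when the miss probability is at most $1/c$. Under virtual rehashing, its gap is asymptotically optimal as $c\to1$. It never has the optimal gap at a single radius, and for large $c$ a nonlinear key beats it even with virtual rehashing.

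We have not determined the exact optimal gap at any fixed $c$. In particular, we do not know whether a rehashable key can beat the projection at $c=2$. We also make no claim about the time needed to evaluate the partitions of Lemma 1.

## APPENDIX

## A. PROOF OF LEMMA 5

PROOF. Let $f,g:\mathbb R^d\to\mathbb R$ be Borel, and let $G,G'$ be standard Gaussians with correlation $\rho$. We claim that
$$H(\rho)=\Pr[f(G)\le g(G')]$$
extends from $(-1/2,1/2)$ to an analytic function on the disc $|\rho|<1/2$, with $|H|\le5$.

*Continuous distributions.* Suppose first that $f(G)$ and $g(G')$ have continuous distribution functions. Let $K$ be the average of the two, and put $u=K(f(G))$ and $v=K(g(G'))$. The equal mixture of the laws of $u$ and $v$ is uniform on $[0,1]$. So each of $u,v$ falls in an interval $I$ with probability at most $2|I|$.

The law of $(G,G')$ is absolutely continuous with respect to the product law, so $u\ne v$ almost surely. Hence $H(\rho)=\Pr[u<v]$.

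Up to a null set, the event $u<v$ is the disjoint union of the events $\{u\in I^-,v\in I^+\}$. Here $I$ ranges over the dyadic subintervals of $[0,1)$, and $I^-,I^+$ are its left and right halves.

If $|I|=2^{-i}$, such an event has probability $\langle\mathbf 1_A,T_\rho\mathbf 1_B\rangle$ for sets with $\mu(A),\mu(B)\le2^{-i}$. This is a power series in $\rho$. By Cauchy–Schwarz and (G1), its modulus for complex $|\rho|\le1/2$ is at most
$$\|T_{1/\sqrt2}\mathbf 1_A\|_2\,\|T_{1/\sqrt2}\mathbf 1_B\|_2\le\mu(A)^{2/3}\mu(B)^{2/3}\le2^{-4i/3}.$$
There are $2^i$ intervals of this length, and $\sum_{i\ge0}2^{-i/3}<5$. This proves the claim in the continuous case.

*General distributions.* Add a coordinate $x_{d+1}$, and use the functions $f+\epsilon\Phi(x_{d+1})$ and $g+\epsilon+\epsilon\Phi(x_{d+1})$. These have continuous distributions. As $\epsilon\to0$, the indicator of their comparison tends pointwise to $\mathbf 1[f(G)\le g(G')]$. The claim passes to the limit by Montel's theorem.

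*Application to $F$.* Put $\rho_0=1-s^2/V$. The test pair at distance parameter $se^\tau$ can be written as
$$X=\sqrt{\rho_0}\,Z+\sqrt{1-\rho_0}\,G,\qquad Y=\sqrt{\rho_0}\,Z+\sqrt{1-\rho_0}\,G',$$
where $Z$ is an independent standard Gaussian and $G,G'$ have correlation $\rho=1-e^{2\tau}$. For complex $|\tau|<1/5$, we have $|\rho|\le e^{0.4}-1<1/2$.

Given $h$ and $Z$, the two keys are $f(G)$ and $f(G')$, for a function $f$ that does not depend on $\tau$. By symmetry,
$$\Pr[|f(G)-f(G')|\le r]=2\Pr[f(G)\le f(G')+r]-1.$$
By the claim, this is analytic in $\tau$ and bounded by 11. Averaging over $h$ and $Z$ preserves both properties. The derivative bound is Cauchy's estimate at $\tau=0$. □

## B. PROOF OF LEMMA 6

PROOF. Choose $\ln s$ uniformly in $[0,N]$, draw the test pair for $s$, and put $W=(h(x)-h(y))/s$. Shifting the variable of integration gives $M(\tau)=\Pr[|W|\le e^{-\tau}]+O(|\tau|/N)$. It therefore suffices to prove
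$$\Pr[e^{-\tau_2}<|W|\le e^{-\tau_1}]\le\Gamma(e^{\tau_2-\tau_1})+o(1). \tag{8}$$

For $\omega>0$, expand $e^{i\omega h(x)}$ in Hermite components as a function of $X$. Let $b_n(\omega)$ be the squared norm of the degree-$n$ component, averaged over $h$. Then $b_n(\omega)\ge0$, $\sum_nb_n(\omega)=1$, and
$$E\,e^{i\omega(h(x)-h(y))}=\sum_nb_n(\omega)(1-s^2/V)^n.$$
For all $s>0$, define
$$\psi(\omega,s)=\sum_nb_n(\omega)e^{-ns^2/V}\in[0,1].$$
We have $|e^{-nz}-(1-z)^n|\le z$ for $0\le z\le1$, and $s^2/V\le e^{-N}$ for the distances sampled. So $E\,e^{i\omega W}$ is within $e^{-N}$ of
$$\frac1N\int_0^N\psi(\omega e^{-a},e^a)\,da=\frac1N\int_{-\ln\omega}^{N-\ln\omega}\psi(e^{-a},\omega e^a)\,da.$$
Moving the range of integration back to $[0,N]$ changes this by at most $|\ln\omega|/N$. The result is
$$\frac1N\int_0^N\sum_nb_n(e^{-a})\exp\big(-\omega^2ne^{2a}/V\big)\,da=E\,e^{i\omega\sigma G_0}.$$
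Here $\sigma^2=2ne^{2a}/V$, where $a$ is uniform in $[0,N]$ and $n$ is drawn with probabilities $b_n(e^{-a})$, independently of $G_0$. The law of $\sigma$ does not depend on $\omega$.

Both characteristic functions are even. By Fourier inversion, every smooth compactly supported $\phi$ satisfies
$$|E\phi(W)-E\phi(\sigma G_0)|\le\frac1{2\pi}\int|\hat\phi(\omega)|\Big(\frac{\big|\ln|\omega|\big|}N+e^{-N}\Big)d\omega=O_\phi(1/N).$$

Fix $\eta>0$. Choose $0\le\phi\le1$ equal to 1 on $e^{-\tau_2}\le|z|\le e^{-\tau_1}$ and supported in $e^{-\tau_2-\eta}<|z|<e^{-\tau_1+\eta}$. For each value of $\sigma$, including 0, the definition of $\Gamma$ gives $E\phi(\sigma G_0)\le\Gamma(e^{\tau_2-\tau_1+2\eta})$. Since $\Gamma$ is continuous, letting $N\to\infty$ and then $\eta\to0$ proves (8). □
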